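# The Price of Never Beating the Best Expert under Partial Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lender or an employer usually learns only the result of the decision it took. With full information, fair experts can be combined into a fair no-regret learner, because exponential weights does little worse and no better than the best expert. We determine what this two-sided guarantee costs under partial feedback. For $K$-armed bandits, keeping the expected loss close to that of the best arm from both sides costs $\Theta((K\ln K)^{1/3}T^{2/3})$. A learner with smaller worst-case regret $R$ must beat the best arm by order $T\sqrt{K\ln K/R}$ on some sequence, and this is tight. At a logarithmic factor above the threshold, expected regret can be made exactly non-negative. These bounds give the optimal trade-off between regret and equalized error rates below the threshold. We also classify the two-sided regret of all finite partial monitoring games.

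## 1 Introduction

Institutions often choose among decision rules that have each been audited for fairness. They would like to perform as well as the best rule without introducing a disparity of their own. Blum et al. [2018] showed how to do so when fairness means equal error rates: run one copy of multiplicative weights per group. Each copy ends close to the best expert *from both sides*, so the groups end close to each other.

This argument needs the loss of every expert in every round. In lending, hiring and treatment, the losses of untaken decisions are hidden. For ordinary regret the distinction matters little, since bandit algorithms still achieve $\sqrt T$. Does the two-sided guarantee survive at the same rate? If not, could a learner that coordinates the groups preserve fairness in another way?

The answer to both questions is no. Our contributions are (i) matching upper and lower bounds on how far a low-regret bandit learner must sometimes beat the best arm, (ii) a bandit algorithm, CUSHION, whose expected regret is non-negative on every sequence and nearly optimal subject to this, (iii) a proof that preserving equalized error rates requires a two-sided guarantee, and (iv) the two-sided rate of every finite partial monitoring game. In particular, a bandit learner with $O(\sqrt T)$ regret can be forced into an error-rate gap of order $T^{-1/4}$, even when every expert is exactly fair.

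## 2 Related Work

Gofer and Mansour [2016] proved that follow-the-regularized-leader (FTRL) with a fixed regularizer has non-negative regret. Guzmán et al. [2021] extended such best-case bounds to adaptive regularizers and strengthened the fairness guarantee of Blum et al. [2018]. These results assume full information. Blum and Lykouris [2020] use the same property to obtain incentive compatibility, and their separate-instance method has regret of order $T^{2/3}$ under one-sided feedback. We know of no earlier result showing that partial feedback puts the two sides in conflict.

Similar exponents occur in two stochastic problems. Bechavod et al. [2019] obtain a $T^{-1/4}$ fairness violation at $\sqrt T$ regret. Their obstacle is learning which policies are fair, and it disappears when all experts are fair. Simchi-Levi and Wang [2023] show that regret $R$ limits the accuracy of a treatment-effect estimate to $R^{-1/2}$. The same scarcity of samples drives our lower bound. An estimation bound does not suffice here, however, because we constrain only the learner's *expected* loss, in which estimation errors may cancel.

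We borrow several tools. Instances in which a neglected arm later improves appear in Auer and Chiang [2016]. The second-moment method for detecting one shifted coordinate is classical [Ingster and Suslina, 2003]. Building a reserve before acting resembles conservative bandits [Wu et al., 2016], with the sign reversed. Sun et al. [2021] randomize between instances with probabilities chosen to cancel an unwanted term in a bound, as our selection step does.

## 3 Setting and preliminaries

**Setting.** There are $K\ge2$ experts, or arms, and a known horizon $T\ge K$. An adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^K$. In round $t$:

- the learner draws an arm $I_t$;
- it suffers and observes $\ell_t(I_t)$, and observes nothing else.

**Notation.** Let $L_t=\sum_{s\le t}\ell_s$ and $L^*=\min_iL_T(i)$. Let $u$ be the uniform distribution on arms. For $x\in\mathbb R^K$, put $\rho(x)=\langle u,x\rangle-\min_ix(i)$. This function is non-negative, subadditive and at most $2\|x\|_\infty$. Define

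$$\Lambda(R)=T\min\Big\{1,\sqrt{K\ln K/R}\Big\},\qquad R_0=\min\big\{T,\,(K\ln K)^{1/3}T^{2/3}\big\}.$$

The function $\Lambda$ is non-increasing, and $\Lambda(R_0)=R_0$.

**Performance metric.** The regret on a sequence is $\mathrm{Reg}=\mathbb E\sum_t\ell_t(I_t)-L^*$.

**Definition 3.1 (Two-sided regret).** For $R,G\ge0$, a learner is *$(R,G)$-bounded* if $-G\le\mathrm{Reg}\le R$ on every sequence. Let $G^*(R)$ be the infimum of the feasible $G$ for a given $R$. Let $W_T$ be the infimum of $\max\{R,G\}$ over feasible pairs.

**Definition 3.2 (Equalized error rates).** A *fair instance* has $T$ rounds from each of two groups, in any order, and each expert has the same total loss on both groups. The learner sees the group before acting. It is *$(R,\Gamma)$-fair* if, on every fair instance, its overall regret is at most $R$ and its expected losses on the two groups differ by at most $\Gamma$.

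Thus $\Gamma/T$ bounds the gap in error rates.

**Follow the regularized leader.** Given vectors $y_t$ with partial sums $Y_t$, FTRL chooses a distribution $q_t$ minimizing $\langle q,Y_{t-1}\rangle+\psi(q)$.

**Theorem 1 [Gofer and Mansour, 2016].** *For any fixed continuous $\psi$ and any $y_1,\dots,y_T$, we have $\sum_t\langle q_t,y_t\rangle\ge\min_iY_T(i)$.*

To see this, let $\Psi(x)=\min_q\{\langle q,x\rangle+\psi(q)\}$. Then $\langle q_t,y_t\rangle\ge\Psi(Y_t)-\Psi(Y_{t-1})$ and $\Psi(Y_T)-\Psi(0)\ge\min_iY_T(i)$. With full information, exponential weights is therefore $(O(\sqrt{T\ln K}),0)$-bounded.

**Exploring FTRL.** This learner uses the regularizer $\psi(q)=-2\sqrt T\sum_i\sqrt{q(i)}$ [Audibert and Bubeck, 2009]. It plays from $p_t=(1-\gamma)q_t+\gamma u$ and feeds FTRL the estimates $\hat\ell_t(i)=\ell_t(i)\mathbf 1\{I_t=i\}/p_t(i)$.

## 4 CUSHION algorithm

Applied to estimates, Theorem 1 compares the learner with the smallest *estimated* loss, which is biased downwards. CUSHION first accumulates enough regret to absorb this bias. A second, rarely selected instance pays for the event that the estimates mislead it.

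### 4.1 CUSHION mechanism

Set

$$\delta=\frac1{8K^2T^3},\quad \lambda=\ln\frac{4K}{\delta},\quad \gamma=\Big(\frac{K\lambda}{T}\Big)^{1/3},\quad \tau=2\gamma T,\quad v=\frac K\gamma,\quad \eta=\frac{\ln K}{\tau}.$$

If $\gamma>1/2$, play uniformly in every round. Otherwise proceed as follows.

**Selection step.** Before round 1, select the linear instance with probability $1/T$, and the main instance otherwise. Use the selected instance throughout.

**Main instance.** In each round, explore with probability $\gamma$. To explore, play a uniform arm $I_t$, and set $\hat\ell_t=ve_{I_t}$ with probability $\ell_t(I_t)$. In all other cases set $\hat\ell_t=0$.

Let $\hat L_t=\sum_{s\le t}\hat\ell_s$ and $q_t(i)\propto\exp(-\eta\hat L_{t-1}(i))$. Let $S$ be the first round with $\rho(\hat L_S)\ge7\tau$, or $T$ if there is none. When not exploring, play from

$$\tilde q_t=u\ \text{ if }t\le S,\qquad \tilde q_t=q_t\ \text{ if }t>S.$$

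**Linear instance.** Let $\kappa=1/(4K^2T)$. Play from

$$p_t=u-\kappa\big(\tilde L_{t-1}-\langle u,\tilde L_{t-1}\rangle\mathbf 1\big),\qquad \tilde L_t(i)=\sum_{s\le t}\frac{\ell_s(i)\mathbf 1\{I_s=i\}}{p_s(i)}.$$

### 4.2 Theoretical analysis

We first bound the regret of both algorithms and then give a lower bound for every learner. All proofs are in the appendix.

#### Regret bounds

**Lemma 1 (Upper Bound).** *For $8\sqrt{KT}\le R\le T$, Exploring FTRL with $\gamma=R/(2T)$ is $(R,2\Lambda(R))$-bounded.*

**Lemma 2 (Non-negative Regret).** *On every sequence, CUSHION satisfies*

$$0\le\mathrm{Reg}\le80\,(K\ln T)^{1/3}T^{2/3}.$$

**Lemma 3 (Lower Bound).** *If $R\ge\sqrt{KT}$, every $(R,G)$-bounded learner satisfies $G+2R\ge\Lambda(R)/32000$.*

The reason for Lemma 3 is that a low-regret learner rarely samples arms that are doing badly. If those arms later improve, it cannot tell when one of them takes the lead. Switching late produces positive regret, and switching early produces negative regret.

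**Theorem 2 (Optimal Trade-off).** *There is an absolute constant $c>0$ such that the following hold, with absolute implied constants.*

1. *$G^*(R)=\Theta(\Lambda(R))$ for $8\sqrt{KT}\le R\le cR_0$.*
2. *$G^*(R)=0$ for $R\ge80(K\ln T)^{1/3}T^{2/3}$.*
3. *$W_T=\Theta(R_0)$.*

#### Fairness bound

Two-sided regret is sufficient for fairness, by the argument of Blum et al. [2018]. It is also necessary, even for learners that share information between groups.

**Theorem 3 (Fairness Bound).** *Running an $(R,G)$-bounded learner separately on each group is $(2R,R+G)$-fair. Conversely, any $(R,\Gamma)$-fair learner yields an $(R,\Gamma)$-bounded learner. Hence, for $16\sqrt{KT}\le R\le cR_0$, the smallest achievable gap in error rates is*

$$\Gamma/T=\Theta\Big(\min\Big\{1,\sqrt{K\ln K/R}\Big\}\Big).$$

**Implications.** Fix $K$. At regret of order $\sqrt T$, the best-case regret must reach $-\Omega(T^{3/4})$. As $R$ grows to order $T^{2/3}$, the quantity $G^*$ falls to order $T^{2/3}$. A further logarithmic factor in $R$ brings it to zero. The factor $\ln K$, which can be removed from ordinary bandit regret, is necessary here.

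## 5 Other feedback models

### 5.1 Case study: finite partial monitoring

A finite game has $K$ actions and $M$ outcomes. The adversary fixes outcomes $x_1,\dots,x_T$. Action $a$ incurs loss $\ell_a(x_t)\in[0,1]$ and reveals only a signal $\sigma(a,x_t)$. The learner knows the functions $\ell_a$ and $\sigma$. Definitions 3.1 and 3.2 apply unchanged, and constants in this section may depend on the game.

The *cell* of an action is the set of outcome distributions under which it is optimal. An action is *Pareto* if its cell is full-dimensional. The Pareto cells cover the simplex. Let $D(a)$ be the set of actions with the same loss vector as $a$. For a set $B$ of actions, let $V_B$ be the span of all functions $x\mapsto f(\sigma(a,x))$ with $a\in B$.

A game is *trivial* if all Pareto actions have the same loss vector. It is *globally observable* if $\ell_a-\ell_b\in V_{[K]}$ for all Pareto $a,b$.

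**Definition 5.1 (Self-observability).** A game is *self-observable* if $\ell_a-\ell_b\in V_{D(j)}$ for all Pareto actions $a,b,j$.

In words, each Pareto action, together with its duplicates, reveals enough to compare all Pareto actions.

**Theorem 4 (Classification).** *For every finite game,*

$$W_T=\begin{cases}0&\text{if it is trivial},\\ \Theta(\sqrt T)&\text{if it is non-trivial and self-observable},\\ \Theta(T^{2/3})&\text{if it is globally observable but not self-observable},\\ \Theta(T)&\text{otherwise}.\end{cases}$$

*If the game is not self-observable, there are $c_1,c_2>0$ such that every $(R,G)$-bounded learner with $R\ge1$ satisfies*

$$R+G\ge c_1T/\sqrt R-c_2\sqrt T.\tag{1}$$

*In such a game, every $(O(\sqrt T),\Gamma)$-fair learner has $\Gamma=\Omega(T^{3/4})$.*

### 5.2 Case study: one-sided feedback and feedback graphs

In apple tasting, accepting an applicant reveals the label and rejecting reveals nothing. Ordinary regret is $\Theta(\sqrt T)$. The space $V_{\{\text{reject}\}}$ contains only constants, so $W_T=\Theta(T^{2/3})$. The $T^{-1/4}$ disparity already arises with the two constant experts and two groups with equal base rates.

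With binary losses and a fixed feedback graph, self-observability means that every arm reveals the loss of every arm. Deleting a single edge from the complete graph therefore raises $W_T$ from order $\sqrt T$ to order $T^{2/3}$.

## 6 Discussion

Under full information, a learner can avoid beating the best expert at no cost. Under partial feedback, the two-sided guarantee keeps the $\sqrt T$ rate only when the game requires no exploration. The resulting disparity between groups cannot be removed by auditing the experts or by coordinating the groups.

**Future work.** Our results concern expected loss, oblivious adversaries and a known horizon. The smallest $R$ with $G^*(R)=0$ is located only up to a factor $O((\ln T/\ln K)^{1/3})$. We have also not determined the best fairness gap when $R$ is much larger than $R_0$.

## Appendix: Proofs

### A.1 Proof of Lemma 1

For non-negative inputs, the standard local-norm bound for this regularizer [Lattimore and Szepesvári, 2020, Ch. 28] is

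$$\sum_t\langle q_t,\hat\ell_t\rangle-\min_i\hat L_T(i)\le2\sqrt{KT}+\frac1{\sqrt T}\sum_{t,i}q_t(i)^{3/2}\hat\ell_t(i)^2.$$

Since $p_t\ge q_t/2$, the last term has expectation at most $2\sqrt{KT}$. The estimates are unbiased, so $\mathrm{Reg}\le4\sqrt{KT}+\gamma T\le R$.

For the other side, Theorem 1 gives

$$\mathrm{Reg}\ge(1-\gamma)\big(\mathbb E\min_i\hat L_T(i)-L^*\big)\ge-\mathbb E\max_i\big(L_T(i)-\hat L_T(i)\big).$$

The conditional second moment of $\hat\ell_t(i)$ is at most $K/\gamma$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we obtain, for every $s>0$,

$$\mathbb E\exp\big(s(L_T(i)-\hat L_T(i))\big)\le\exp\big(s^2KT/(2\gamma)\big).$$

The expected maximum is therefore at most $\sqrt{2KT\ln K/\gamma}=2T\sqrt{K\ln K/R}$. Finally, $\mathrm{Reg}\ge-T$ always holds. ∎

### A.2 Proof of Lemma 2

Since $2\le K\le T$, we have $\lambda\le11\ln T$. It therefore suffices to prove $0\le\mathrm{Reg}\le17\tau$. If $\gamma>1/2$, uniform play has regret $\rho(L_T)\in[0,T]$, and $T\le\tau$.

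Assume $\gamma\le1/2$. Then $\tau^2=4vT\lambda\ge T$ and $1\le v\le\tau\le T$. Put

$$d_t=\ell_t-\langle u,\ell_t\rangle\mathbf 1,\qquad Q=\sum_t\|d_t\|_2^2,\qquad U=\sum_t\|d_t\|_\infty.$$

By Cauchy–Schwarz, $U^2\le TQ$.

**Step 1: a good event for the main instance.** The estimates are independent across rounds. The vector $\hat\ell_t$ equals $ve_i$ with probability $\ell_t(i)/v$, and is zero otherwise.

For any predictable distributions $r_t$, the martingale differences $\langle r_t,\hat\ell_t-\ell_t\rangle$ have magnitude at most $v$ and conditional variance at most $v$. By Freedman's inequality [1975], some partial sum exceeds $\tau$ in absolute value with probability at most

$$2\exp\Big(-\frac{\tau^2}{2vT+2v\tau/3}\Big)\le2e^{-\lambda}.$$

Apply this to $r_t=e_1,\dots,e_K$ and to $r_t=q_t$. All these partial sums stay in $[-\tau,\tau]$ on an event $\mathcal E$ of probability at least $1-\delta$.

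**Step 2: the cushion.** Let $X=\sum_t\langle\tilde q_t,\ell_t\rangle-L^*$. The regret of the main instance is

$$\mathrm{Reg}_{\rm main}=(1-\gamma)\mathbb EX+\gamma\rho(L_T).\tag{2}$$

Split $X=\rho(L_S)+X'$, where

$$X'=\sum_{t>S}\langle q_t,\ell_t\rangle-\big(L^*-\min_iL_S(i)\big).$$

The potential $\Psi(x)=-\eta^{-1}\ln\big(K^{-1}\sum_ie^{-\eta x(i)}\big)$ lies between $\min x$ and $\min x+\tau$. It satisfies

$$\langle q_t,\hat\ell_t\rangle-\tfrac\eta2\langle q_t,\hat\ell_t^{\,2}\rangle\le\Psi(\hat L_t)-\Psi(\hat L_{t-1})\le\langle q_t,\hat\ell_t\rangle.$$

Sum over $t>S$. On $\mathcal E$, replacing $\hat\ell_t$ by $\ell_t$ in the linear terms changes their sum by at most $2\tau$. Also, $\Psi(\hat L_T)-\Psi(\hat L_S)$ is within $3\tau$ of $L^*-\min L_S$. Hence, on $\mathcal E$,

$$-5\tau\le X'\le5\tau+\tfrac\eta2\sum_t\langle q_t,\hat\ell_t^{\,2}\rangle.$$

If $S<T$, then $\rho(L_S)\ge7\tau-2\tau$ on $\mathcal E$. If $S=T$, then $X'=0$. Thus $X\ge0$ on $\mathcal E$.

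On $\mathcal E$ we also have $\rho(L_S)\le7\tau+v+2\tau\le10\tau$. The quadratic term has expectation at most $\eta vT/2\le\tau/8$. By (2),

$$\mathrm{Reg}_{\rm main}\le15\tau+\tau/8+\delta T+\gamma T\le16\tau.$$

**Step 3: the deficit is quadratic.** We claim that $\mathbb EX\ge-\delta TQ$. If $U>\tau$, then $Q\ge1$, and Step 2 gives $\mathbb EX\ge-\delta T\ge-\delta TQ$.

Suppose $U\le\tau$. Write $X=\rho(L_T)+F$ with $F=\sum_t\langle\tilde q_t,d_t\rangle$. Keep the $d_t$ fixed and regard $F$ as a function of the estimates. It satisfies $|F|\le U\,\mathbf 1\{S<T\}$.

Let $\mathbb E_s$ denote expectation when the first $s$ estimates are generated from $\ell_t$ and the others from the constant vectors $\langle u,\ell_t\rangle\mathbf 1$. Under $\mathbb E_0$ the arms are exchangeable. Hence $\mathbb E_0\tilde q_t=u$ and $\mathbb E_0F=0$.

The laws underlying $\mathbb E_{s-1}$ and $\mathbb E_s$ differ only in $\hat\ell_s$. Its two laws have $\ell_1$ distance $\|d_s\|_1/v\le\|d_s\|_\infty$. Condition on any value of $\hat\ell_s$ and apply Step 1 to the other rounds. With probability at least $1-\delta$,

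$$\rho(\hat L_t)\le U+v+2\tau<7\tau\quad\text{for all }t.$$

The conditional expectation of $F$ therefore has magnitude at most $\delta U$, and

$$|\mathbb E_sF-\mathbb E_{s-1}F|\le\delta U\|d_s\|_\infty.$$

Summing over $s$ gives $|\mathbb E_TF|\le\delta U^2\le\delta TQ$. This proves the claim, and (2) yields $\mathrm{Reg}_{\rm main}\ge-\delta TQ$.

**Step 4: the linear instance.** By induction, $p_t(i)\ge1/(2K)$, because the entries of $\tilde L_{t-1}$ then lie in $[0,2KT]$. So $p_t$ is a distribution.

Let $D_t=\sum_{s\le t}d_s$. Unbiasedness gives $\mathbb Ep_t=u-\kappa D_{t-1}$, and hence

$$\mathrm{Reg}_{\rm lin}=\rho(L_T)-\kappa\sum_t\langle D_{t-1},d_t\rangle=\rho(L_T)-\tfrac\kappa2\|D_T\|_2^2+\tfrac\kappa2Q.$$

The entries of $D_T$ sum to zero, and the smallest is $-\rho(L_T)$. So $\|D_T\|_2^2\le\|D_T\|_1\|D_T\|_\infty\le2KT\rho(L_T)$. It follows that $\mathrm{Reg}_{\rm lin}\ge\kappa Q/2$.

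**Step 5: selection.** Averaging the two instances gives

$$\mathrm{Reg}\ge-\delta TQ+\frac{\kappa Q}{2T}=0,\qquad \mathrm{Reg}\le16\tau+1\le17\tau.\qquad∎$$

### A.3 Proof of Lemma 3

The following comparison also holds in partial monitoring. A learner's history includes its random seed.

**Lemma 4 (Four Corners).** *Let $P_0,P_1$ be distributions over the first $T-w$ rounds, and let $Q_0,Q_1$ be distributions over the last $w$ rounds. Let $B_{ij}$ be the expectation of $L^*$ under $P_i\times Q_j$. Suppose that the histories of an $(R,G)$-bounded learner under $P_0$ and $P_1$ have total variation distance $\Delta$. Then*

$$2(R+G)\ge|B_{00}-B_{01}-B_{10}+B_{11}|-2w\Delta.$$

*Proof.* The expected regret under $P_i\times Q_j$ is $A_i+E_{ij}-B_{ij}$, where $A_i$ and $E_{ij}$ are the learner's expected losses on the two parts. Each of these four regrets lies in $[-G,R]$, so their alternating sum has magnitude at most $2(R+G)$. The terms $A_i$ cancel. For each $j$, the conditional expected loss on the last part is a function of the history with values in $[0,w]$. Hence $|E_{0j}-E_{1j}|\le w\Delta$. ∎

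**The instance.** Number the arms $0,\dots,m$, where $m=K-1$. The hypothesis gives $R\ge K$ and $R\ge\sqrt{T\ln K}$. Set

$$n=\lfloor T/3\rfloor,\qquad \varepsilon=\frac{\Lambda(R)}{65T},\qquad w=\lfloor\varepsilon n/40\rfloor.$$

We will show that

$$2(R+G)\ge w/2-R.\tag{3}$$

Since $w\ge\varepsilon T/120-2$ and $R\ge2$, this gives $G+2R\ge\varepsilon T/480$ and proves the lemma. We may assume $w\ge1$.

Draw independent standard Gaussians $\theta_i$ and $g_{t,i}$, and an independent uniform $J\in\{1,\dots,m\}$. Let $\mu=(1+\Phi)/2$, where $\Phi$ is the Gaussian distribution function. Under $P_0$ put $\theta'=\theta$. Under $P_1$ put $\theta'=\theta+\varepsilon e_J$. The losses are as follows.

| Rounds | Arm $0$ | Arm $i\ge1$ |
|---|---|---|
| $1,\dots,n$ | $0$ | $\frac12+\frac12\mathbf 1\{\theta_i+g_{t,i}>0\}$ |
| $n+1,\dots,2n$ | $1-w/n$ | $1-\mu(\theta'_i)$ |
| $2n+1,\dots,T-w$ | $0$ | $0$ |
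| last $w$, under $Q_0$ | $0$ | $0$ |
| last $w$, under $Q_1$ | $1$ | $0$ |

**The benchmark.** Write the loss of arm $i\ge1$ over the first $n$ rounds as $n\mu(\theta_i)+\zeta_i$, and let $\zeta=\max_i|\zeta_i|$. Hoeffding's lemma gives

$$\mathbb E\zeta\le\sqrt{n\ln(2m)/8}\le\tfrac12\sqrt{T\ln K}\le R/2.$$

Replacing $Q_0$ by $Q_1$ raises $L^*$ by the quantity

$$w+\min_{i\ge1}\big\{\zeta_i-n(\mu(\theta'_i)-\mu(\theta_i))\big\},$$

clipped to $[0,w]$. Under $P_0$, the increase is at least $w-\zeta$.

Under $P_1$, we have $\theta_J\in[-2,1]$ with probability at least $4/5$. The derivative of $\mu$ is at least $1/40$ on $[-2,2]$, so on this event the increase is at most $\zeta$. Therefore

$$(B_{01}-B_{00})-(B_{11}-B_{10})\ge4w/5-R.\tag{4}$$

**The learner's information.** Let $N_i$ count the pulls of arm $i\ge1$ in the first $n$ rounds. If all later losses were zero, arm $0$ would have total loss zero, while each such pull costs at least $1/2$. The regret bound on that instance gives $\mathbb E\sum_iN_i\le2R$.

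Let $H$ consist of the learner's seed and the values $\theta_i+g_{t,i}$ for these pulls. The history is a function of $(H,\theta')$, and $H$ has the same law under $P_0$ and $P_1$. Each pull is determined by the seed and earlier observations. Hence, given $H$, the $\theta_i$ are independent Gaussians with variances $1/(1+N_i)$.

Given $H$, the likelihood ratio of $\theta'$ under $P_1$ relative to $P_0$ is therefore $m^{-1}\sum_iZ_i$. Under $P_0$ the $Z_i$ are conditionally independent, with mean $1$ and variance $e^{\varepsilon^2(1+N_i)}-1$.

Let $\nu=32R/m$. For arms with $N_i>\nu$, use $\mathbb E[|Z_i-1|\mid H]\le2$. For the sum over the other arms, use Cauchy–Schwarz. This gives

$$\Delta\le\frac{\mathbb E\,\#\{i:N_i>\nu\}}m+\frac12\sqrt{\frac{e^{\varepsilon^2(1+\nu)}-1}m}.$$

The first term is at most $2R/(m\nu)=1/16$. Since $1+\nu\le66R/K$, we have $\varepsilon^2(1+\nu)\le(\ln K)/64$. Also $K^{1/64}-1\le m/64$, so the second term is at most $1/16$.

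Thus $\Delta\le1/8$. Lemma 4 and (4) give $2(R+G)\ge4w/5-R-w/4$, which implies (3). ∎

### A.4 Proof of Theorem 2

Take $c=1/128000$. If $R\le cR_0$, then $\Lambda(R)\ge R_0\ge R/c$, so Lemma 3 gives $G^*(R)\ge\Lambda(R)/64000$. Together with Lemma 1, this proves part 1. Part 2 is Lemma 2.

For part 3, note that $10R_0\ge8\sqrt{KT}$. If $10R_0\le T$, Lemma 1 with $R=10R_0$ gives $W_T\le10R_0$. Otherwise this bound is trivial.

Conversely, suppose a learner is $(W,W)$-bounded. The bandit lower bound of Auer et al. [2002, Theorem 5.1] gives $W\ge\sqrt{KT}/20$. Lemma 3 with $R=20W$ then gives $41W\ge\Lambda(20W)/32000$. Either $20W\ge R_0$ or $\Lambda(20W)\ge R_0$. In both cases $W=\Omega(R_0)$. ∎

### A.5 Proof of Theorem 3

On a fair instance, the best loss is the same number $L^*$ on each group, and it is $2L^*$ overall. Each separate copy has expected loss in $[L^*-G,L^*+R]$. This proves the first statement.

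For the converse, present an arbitrary sequence as group $A$. Follow it with $T$ rounds of group $B$, each with loss vector $L_T/T$. This instance is fair, and the learner's behavior on group $A$ defines an ordinary $T$-round learner.

Let $C_A$ and $C_B$ be the expected losses on the two groups. Every arm costs at least $L^*/T$ in each round of group $B$, so $C_B\ge L^*$. Therefore

$$L^*-\Gamma\le C_B-\Gamma\le C_A\le2L^*+R-C_B\le L^*+R.\tag{5}$$

The lower bound on $\Gamma$ now follows from Theorem 2. The upper bound follows from Lemma 1 at regret $R/2$, since $R\le\Lambda(R)$ and $\Lambda(R/2)\le\sqrt2\,\Lambda(R)$. ∎

### A.6 Proof of Theorem 4

In a trivial game, a Pareto action is always optimal, so $W_T=0$. Ordinary minimax regret is $\Omega(\sqrt T)$ in every non-trivial game, and $\Omega(T)$ in every game that is not globally observable [Bartók et al., 2014; Lattimore and Szepesvári, 2020, Ch. 37]. Both bounds apply to $W_T$. It remains to prove two upper bounds, inequality (1) and the fairness statement.

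**Upper bounds.** Fix a Pareto action $a_0$, and put $y_t(a)=\ell_a(x_t)-\ell_{a_0}(x_t)$ for Pareto $a$. Suppose that $\hat y_t$ is conditionally unbiased for $y_t$, with $\mathbb E\|\hat y_t\|_2^2\le V$. Run FTRL on these estimates with $\psi(q)=\|q\|_2^2/(2\eta)$ and $\eta=(VT)^{-1/2}$.

Its regret on the estimates is non-negative by Theorem 1. By the standard FTRL bound, it is at most $1/(2\eta)+\eta\sum_t\|\hat y_t\|_2^2$. Since $\mathbb E\|\hat Y_T-Y_T\|_2\le\sqrt{VT}$, playing from $q_t$ gives $|\mathrm{Reg}|\le3\sqrt{VT}$.

In a self-observable game, draw $j\sim q_t$ and play a uniform $I\in D(j)$. Write

$$\ell_a-\ell_{a_0}=\sum_{i\in D(j)}f_{j,a,i}(\sigma(i,\cdot)).$$

Then $\hat y_t(a)=|D(j)|\,f_{j,a,I}(\sigma(I,x_t))$ is unbiased and bounded. Hence $W_T=O(\sqrt T)$.

In a globally observable game, explore uniformly with probability $\gamma$. On exploration rounds, use the same estimator with $[K]$ in place of $D(j)$, divided by $\gamma$. On other rounds, play from $q_t$ and use the estimate zero. Then $V=O(1/\gamma)$, and exploration changes the expected loss by at most $\gamma T$. Taking $\gamma=T^{-1/3}$ gives $W_T=O(T^{2/3})$.

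**A hidden direction.** Suppose the game is not self-observable. Then there are a Pareto action $j$ and a vector $h\perp V_{D(j)}$ such that $\langle\ell_a,h\rangle$ is not constant over Pareto actions $a$. The entries of $h$ sum to zero. Adding a multiple of $h$ to an outcome distribution does not change the signal law of any action in $D(j)$.

Group the Pareto cells by the value of $\langle\ell_a,h\rangle$. The unions of these groups are finitely many closed sets. They cover the relative interior of the simplex, which is connected, and each of them meets it. So at some interior point $\pi^*$, two Pareto actions $a,b$ are both optimal and $\langle\ell_a-\ell_b,h\rangle>0$.

Choose $\pi$ in the relative interior of the cell of $j$. Every action outside $D(j)$ is strictly suboptimal in that interior. Let $n=\lfloor\alpha T\rfloor$ and

$$\pi'=\frac{T\pi^*-n\pi}{T-n}.$$

Fix $\alpha>0$ and the scale of $h$, independently of $T$, so small that $\pi'\pm h$ are distributions and $\pi\pm h$ lie in the relative interior of the cell of $j$. Put $\beta=\langle\ell_a-\ell_b,h\rangle>0$.

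**Proof of (1).** Let $w=\lfloor c_0n/\sqrt R\rfloor$ for a small constant $c_0$. If $w=0$, then (1) is immediate for suitable constants. Otherwise let $\varepsilon=w/n$. For signs $s,s'\in\{\pm1\}$, draw the outcomes independently:

- from $\pi+s\varepsilon h$ in the first $n$ rounds;
- from $\pi'$ in rounds $n+1,\dots,T-w$;
- from $\pi'+s'h$ in the last $w$ rounds.

The expected vector of outcome counts is $T\pi^*+(s+s')wh$. Let $\varphi(z)=\min_i\langle\ell_i,z\rangle$. Comparing with $b$ at the first point and with $a$ at the second gives

$$\varphi(T\pi^*+2wh)+\varphi(T\pi^*-2wh)-2\varphi(T\pi^*)\le-2\beta w.$$

The counts have expected $\ell_1$ deviation at most $\sqrt{MT}$. The alternating sum in Lemma 4 therefore has magnitude at least $2\beta w-4\sqrt{MT}$.

The first distribution could instead continue for all $T$ rounds, and actions outside $D(j)$ have a constant gap under it. So the learner makes $O(R)$ plays outside $D(j)$ in the first $n$ rounds, in expectation. Only these plays carry information about $s$, and each contributes relative entropy $O(\varepsilon^2)$. By the chain rule and Pinsker's inequality, $\Delta=O(\varepsilon\sqrt R)$. This is at most $\beta/2$ when $c_0$ is small enough.

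Lemma 4 now gives $2(R+G)\ge\beta w-4\sqrt{MT}$, which proves (1). Taking $R=G$ yields $W_T=\Omega(T^{2/3})$.

**Fairness.** Repeat the reduction of A.5, letting group $B$ be a uniformly random permutation of the outcomes of group $A$. When $r$ outcomes remain, the next one is uniform among them. Their empirical distribution is within $\sqrt{M/r}$ of the overall one in expected $\ell_1$ distance. Summing over $r$ gives $C_B\ge L^*-2\sqrt{MT}$.

As in (5), an $(R,\Gamma)$-fair learner then yields an $(R+2\sqrt{MT},\,\Gamma+2\sqrt{MT})$-bounded learner. For $R=O(\sqrt T)$, inequality (1) gives $\Gamma=\Omega(T^{3/4})$. ∎
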